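# The Exact Minimax Risk of Quantile Regression on K-NN Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Padilla (2021) bounded the Huber-type loss of the quantile $K$-NN fused lasso up to an unspecified power of $\log n$. We find the minimax risk in their setting, including its constant. Let the conditional $\tau$-quantiles be bounded, with total variation at most $W$ along the $K$-NN graph, and let each response have density at least $b$ within distance $L\ge1$ of its quantile. For regular designs, $K\gg\log^2n$, $K^2\ll W\ll nK$ and $b$ below an explicit threshold, the minimax risk is asymptotic to
$$\Big\{\frac{\max(\tau,1-\tau)}{b}+1-L\Big\}\frac{W}{nK}.$$
The quantile fused lasso attains this value when it is suitably tuned with $o(K)$ neighbors. For the excess check loss no density assumption is needed. If also $W\gg K\sqrt n$, the minimax risk in that loss is asymptotic to $W/(nK)$, and it is attained on the $K$-NN graph itself with a penalty just above $1/K$.

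## 1. Introduction

Consider covariates $x_1,\dots,x_n$ in a metric space of intrinsic dimension $d\ge2$, and real responses $y_1,\dots,y_n$ that are independent given the covariates. Write $F_i$ for the conditional distribution function of $y_i$. For a fixed $\tau\in(0,1)$, the target is the vector of quantiles $\theta_i^*=F_i^{-1}(\tau)$.

Ye and Padilla (2021) estimate $\theta^*$ by penalizing the check loss $\rho_\tau(t)=(\tau-1\{t\le0\})t$ with the total variation along the $K$-nearest-neighbor graph. They measure error by
$$\Delta_n^2(\delta)=\frac1n\sum_{i=1}^n\ell(\delta_i),\qquad \ell(t)=\min\{|t|,t^2\}.$$
Their assumptions on the responses are a bound $W=n^{1-1/d}\mathrm{poly}(\log n)$ on the total variation of $\theta^*$ and a lower bound on each density near its quantile. They obtain the rate $n^{-1/d}\mathrm{poly}(\log n)$, and argue from a Gaussian lower bound that the power of $n$ is optimal.

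We ask exactly how much room for improvement remains. Under the conditions of Section 3, the best possible risk is asymptotic to $\kappa W/(nK)$, where $\kappa$ is the constant in the abstract. Neither the dimension nor the design density enters this formula.

The obstruction is a failure of identifiability. Two admissible response laws with different quantiles can have a mixture that is again admissible. Interleaving them at random then produces data with exactly the distribution of a constant signal. The matching upper bound comes from testing the optimality conditions of the fused lasso against a nonlinear function of the fit, built from the local distribution of the true quantiles.

### 1.1 Previous Work

The $K$-NN fused lasso is due to Padilla, Sharpnack, Chen and Witten (2020). They compared the graph with a grid, following von Luxburg, Radl and Hein (2014), and applied the grid estimates of Hütter and Rigollet (2016). We use the same comparison for our lower-order terms. Madrid Padilla and Chatterjee (2022) introduced $\Delta_n^2$ for quantile trend filtering and obtained rates on grids up to logarithmic factors.

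For Gaussian errors, Sadhanala, Wang and Tibshirani (2016) proved lower bounds by placing an $\ell_1$ ball inside a graph total variation ball. Hu, Green and Tibshirani (2022) treated continuum bounded variation with random design, up to logarithmic factors. More recently, Ghoshal and Chatterjee (2026) and Chatterjee and Ghoshal (2026) found exact pointwise formulas for quantile total variation denoising on paths and on general graphs. To our knowledge, no minimax constant was known for quantile regression over a graph total variation ball.

Our results are in the spirit of the exact constants of Pinsker (1980) and Donoho and Johnstone (1994) for Gaussian models. Lower bounds from indistinguishable mixtures are familiar in the contamination model of Huber (1964); see Chen, Gao and Ren (2018). Proposition 4(b) is a statistical form of the removal of small features described by Chan and Esedoglu (2005).

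### 1.2 Outline of the Paper

Section 2 defines the estimator. Section 3 gives the assumptions and results, and Section 4 lists what remains open. All proofs are in the appendices.

## 2. Quantile K-NN Fused Lasso

The graph $G_k$ joins $i$ and $j$ when either point is one of the $k$ nearest neighbors of the other. Put
$$\mathrm{TV}_k(\theta)=\sum_{\{i,j\}\in G_k}|\theta_i-\theta_j|.$$
The quantiles will lie in a known interval $[0,R]$. We write $\hat\theta^{k,\lambda}$ for any minimizer of
$$\sum_{i=1}^n\rho_\tau(y_i-\theta_i)+\lambda\,\mathrm{TV}_k(\theta),\tag{1}$$
with its coordinates clipped to $[0,R]$. We distinguish the number $k$ of neighbors used in (1) from the number $K$ that defines the parameter class. Ye and Padilla take $k=K$, with $\lambda$ of order $\log n$ if $d=2$ and $\sqrt{\log n}$ otherwise.

Besides $\Delta_n^2$, we consider the excess check loss on a fresh copy of the responses,
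$$\mathcal E_n(\theta)=\frac1n\sum_{i=1}^n\int_{\theta_i^*}^{\theta_i}\{F_i(t)-\tau\}\,dt.$$

## 3. Theoretical Analysis

We write $a_n\ll b_n$ when $a_n/b_n\to0$. Risks are conditional on the covariates. Each result holds on a set of designs whose probability tends to one, with deterministic $o(1)$ terms. The constants $c,C$ depend only on $\tau$ and on the fixed quantities in the assumptions. Set $\bar\tau=\max(\tau,1-\tau)$, and let $\nu_n=\log^2n$ if $d=2$ and $\nu_n=\log n$ if $d\ge3$.

**Assumption 1** (Bounded variation). *For a fixed $R\ge1$, we have $\theta^*\in[0,R]^n$ and $\mathrm{TV}_K(\theta^*)\le W$.*

Ye and Padilla impose boundedness in their discussion of minimax optimality, though not in their upper bounds.

**Assumption 2.** *Each $y_i$ has a density that is at least $b$ on $[\theta_i^*-L,\theta_i^*+L]$. Here $L\ge1$ and $b>0$ are fixed, and $b(L+1)\le\min(\tau,1-\tau)$.*

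This is their density condition, with a restriction on its constants. Tails are arbitrary and the errors need not be identically distributed.

**Assumption 3.** *The $x_i$ are i.i.d. in a metric measure space $(\mathcal X,d_{\mathcal X},\mu)$, with a density bounded above and away from zero. Closed balls satisfy $cr^d\le\mu\{B_r(x)\}\le Cr^d$ for $r<r_0$. There is a bi-Lipschitz bijection $h:\mathcal X\to[0,1]^d$.*

**Assumption 4.** *For all $x$ and $r<r_0$, we have $\mu\{B_r(x)\setminus B_{(1-\delta)r}(x)\}\le\omega(\delta)r^d$, where $\omega(\delta)\to0$ as $\delta\to0$.*

Assumption 3 collects their three design conditions. Assumption 4 is additional. It holds automatically for Lebesgue measure on a subset of $\mathbb R^d$ with the Euclidean metric.

**Assumption 5.** *The sequences $K$ and $W$ satisfy $K\gg\nu_n$ and $K^2\ll W\ll nK$.*

This covers $W=n^{1-1/d}\mathrm{poly}(\log n)$ with any polylogarithmic $K\gg\nu_n$.

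Let $\mathcal P$ be the set of laws of independent responses satisfying Assumptions 1 and 2, and put
$$\kappa=\frac{\bar\tau}{b}+1-L.$$

**Theorem 1.** *Under Assumptions 3–5,*
$$\inf_{\hat\theta}\ \sup_{\mathcal P}\ \mathbb E\,\Delta_n^2(\hat\theta-\theta^*)\ \ge\ \{\kappa-o(1)\}\frac{W}{nK},$$
*where the infimum is over all estimators.*

**Theorem 2.** *Suppose that Assumptions 3–5 hold, that*
$$b(L+R+2)\le\bar\tau,\tag{2}$$
*and that*
$$k\gg\nu_n,\qquad 1\ll\lambda k\ll(K/k)^{1/d}.\tag{3}$$
*Then*
$$\sup_{\mathcal P}\ \mathbb E\,\Delta_n^2(\hat\theta^{k,\lambda}-\theta^*)\ \le\ \{\kappa+o(1)\}\frac{W}{nK}.$$
*Without (2), the bound holds with $\kappa+L$ in place of $\kappa$.*

Condition (3) can always be met, for instance by $k=\lfloor\sqrt{K\nu_n}\rfloor$ and $\lambda=k^{-1}(K/k)^{1/(2d)}$. This choice uses none of $W$, $b$ and $L$. Under (2), the two theorems therefore give the exact asymptotic minimax risk.

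As an example, take the median with $L=1$, $R=2$ and $b=1/10$. The class then includes standard Gaussian, Student and Cauchy errors, and its minimax risk is asymptotic to $5W/(nK)$.

The next result concerns $k=K$. Let $\mathcal Q$ be the set of all laws of independent responses satisfying Assumption 1 alone.

**Theorem 3.** *Under Assumptions 3–5,*
$$\inf_{\hat\theta}\ \sup_{\mathcal Q}\ \mathbb E\,\mathcal E_n(\hat\theta)\ \ge\ \{1-o(1)\}\frac W{nK}.$$
*Moreover, there is a sequence $\varepsilon_n\to0$ such that every $\lambda\ge(1+\varepsilon_n)/K$ satisfies*
$$\sup_{\mathcal Q}\ \mathbb E\,\mathcal E_n(\hat\theta^{K,\lambda})\ \le\ \frac{\lambda W}{n}+\frac R{\sqrt n}.$$

Thus $\lambda=(1+\varepsilon_n)/K$ is asymptotically exactly minimax when $W\gg K\sqrt n$. On $\mathcal P$ we have $\mathcal E_n(\theta)\ge(b/2)\Delta_n^2(\theta-\theta^*)$. So for such $W$ and $L=1$, the same estimator is asymptotically within a factor $2/\bar\tau\le4$ of the bound in Theorem 1.

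When $k=K$, the order $1/K$ of the penalty is needed.

**Proposition 4.** *Suppose that Assumptions 3–5 hold, and let $r_n(\lambda)=\sup_{\mathcal P}\mathbb E\,\Delta_n^2(\hat\theta^{K,\lambda}-\theta^*)$.*

*(a) If $\limsup\lambda K<1$, then $\liminf r_n(\lambda)>0$.*

*(b) If $\lambda K\to\infty$ and $\sqrt n+K(\lambda K)^d\ll\lambda W\ll n$, then $r_n(\lambda)\ge c\lambda W/n$.*

In the polylogarithmic regime, part (b) shows that the tuning of Ye and Padilla exceeds the minimax risk by a factor of order at least $K\log n$ if $d=2$, and $K\sqrt{\log n}$ if $d\ge3$.

**Remark 5.** Let $0<s\le\min(L,R)$. Applying Theorems 1 and 2 to $y/s$ gives the constant $\bar\tau/b+s-L$ for the loss $\min\{t^2,s|t|\}$. The conditions on the constants become $b(L+s)\le\min(\tau,1-\tau)$ and $b(L+R+2s)\le\bar\tau$. The case $s=R\le L$ is mean squared error.

## 4. Conclusion

Under the stated conditions, retuning the quantile fused lasso removes its whole gap to the minimax risk, and no estimator can then improve the leading constant. Our results concern the graph total variation ball. Its least favorable signals vary between neighboring observations, so the constants need not apply to piecewise Lipschitz functions. We have not determined the constant for $\Delta_n^2$ when (2) fails, or the best constant attainable in that loss with $k=K$.

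## Appendix A. K-NN Embeddings

For $\log n\ll m\ll n$, cut $[0,1]^d$ into $\lceil(n/m)^{1/d}\rceil^d$ equal cubes. An *$m$-cell* $Q$ is the set of indices $i$ for which $h(x_i)$ falls in a given cube. By Chernoff's inequality, all cell sizes $n_Q$ lie in $[cm,Cm]$. Write $Q\sim Q'$ when the two closed cubes touch. For $\theta\in\mathbb R^n$, define
$$\alpha_Q(t)=\frac{\#\{i\in Q:\theta_i>t\}}{n_Q},\qquad\Gamma_Q(\theta)=\int\alpha_Q(t)\{1-\alpha_Q(t)\}\,dt.$$
We repeatedly use the identity $\mathrm{TV}_K(\theta)=\int\mathrm{TV}_K(1\{\theta>t\})\,dt$. In Lemmas 6 and 8, $K$ denotes a generic number of neighbors.

**Lemma 6.** *Suppose that Assumptions 3 and 4 hold. Let $\log n\ll K\ll n$ and $\rho=(K/n)^{1/d}$.*

*(a) Edges of $G_K$ have length at most $C\rho$, and points within distance $c\rho$ are joined. All degrees lie in $[K,CK]$, and their sum is $\{1+o(1)\}nK$.*

*(b) If $m\gg K$, at most $CKm(K/m)^{1/d}$ edges leave any $m$-cell, and they end in touching cells.*

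*(c) There is a constant $c_0>0$ such that the following holds for $m\le c_0K$. For every $\theta$, if $c_Q$ is the mean or a median of $\theta$ on $Q$, then*
$$m\sum_{Q\sim Q'}|c_Q-c_{Q'}|\le C\,\mathrm{TV}_K(\theta)/K.$$

*(d) If $m\ll K$, then for every $\theta$,*
$$\sum_Qn_Q\Gamma_Q(\theta)\le\{1+o(1)\}\,\mathrm{TV}_K(\theta)/K.$$

*Proof.* (a) Let $P_X$ be the design law and $r_i$ the distance from $x_i$ to its $K$th neighbor. Small spheres are null by Assumption 4. Chernoff's inequality, conditional on $x_i$, gives
$$P_X\{B_{r_i}(x_i)\}=\{1+o(1)\}K/n\quad\text{uniformly in }i.\tag{4}$$
Hence $r_i\asymp\rho$. Balls about design points with radius a fixed multiple of $\rho$ contain of order $K$ points. This proves everything except the sum of the degrees.

For almost every $x$ there is $v(x)>0$ such that, for each fixed $C$,
$$P_X\{B_r(x')\}=\{v(x)+o(1)\}r^d\quad\text{as }r\to0,\text{ uniformly over }d_{\mathcal X}(x,x')\le Cr.\tag{5}$$
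To see this, note that the law of $h(x_1)$ has a density bounded above and below. By Kirchheim (1994), the bi-Lipschitz map $h^{-1}$ has, at almost every $z$, a norm $N_z$ with
$$d_{\mathcal X}(h^{-1}u,h^{-1}u')=N_z(u-u')+o(|u-z|+|u'-z|).$$
Then (5) holds whenever $h(x)$ is such a point and is also an interior Lebesgue point of the density.

If $x_1=x$ satisfies (5), then on the event (4) all neighbors of vertex 1 lie in a ball determined by $x$, of probability $\{1+o(1)\}K/n$. For every $x$ they lie in a ball of probability at most $CK/n$. By dominated convergence, the expectation of $\deg(1)/K-1$ on the event (4) tends to zero. Since this variable is nonnegative, Markov's inequality gives the claim.

(b) The inner endpoint of a leaving edge lies in a boundary layer of width $C\rho$. By Chernoff's inequality, each such layer has at most $Cm(K/m)^{1/d}$ points. Now use (a).

(c) For small $c_0$, part (a) shows that two touching cells lie in a common clique with at least $cK$ vertices. For each vertex $l$,
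$$|c_Q-\theta_l|\le\frac2{n_Q}\sum_{i\in Q}|\theta_i-\theta_l|.$$
Average this and the same bound for $Q'$ over the clique. It follows that $|c_Q-c_{Q'}|$ is at most $C/(mK)$ times the variation on edges meeting $Q\cup Q'$. Each edge is counted a bounded number of times in the sum over $Q\sim Q'$.

(d) Call two cells, possibly equal, *joined* if every pair of distinct vertices with one in each cell is an edge. Cell diameters are at most some $\delta_n=o(\rho)$, and $|r_i-r_j|\le d_{\mathcal X}(x_i,x_j)$. So if $i\in Q$, every cell meeting $B_{r_i-3\delta_n}(x_i)$ is joined to $Q$.

That ball has probability $\{1-o(1)\}K/n$ by (4) and Assumption 4. Applying (4) with $\lceil(1-\eta)K\rceil$ neighbors, for arbitrary fixed $\eta>0$, shows that it contains $\{1-o(1)\}K$ points.

Now let a set $A$ occupy the fraction $\alpha_Q$ of each cell. Since
$$\alpha(1-\alpha')+\alpha'(1-\alpha)=\alpha(1-\alpha)+\alpha'(1-\alpha')+(\alpha-\alpha')^2,$$
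summing over ordered pairs of joined cells gives
$$2\,\mathrm{TV}_K(1_A)\ \ge\ 2\{1-o(1)\}K\sum_Qn_Q\alpha_Q(1-\alpha_Q).$$
Integrate over the level sets of $\theta$. ∎

## Appendix B. General Lemmas

**Lemma 7.** *Let $\check\theta$ minimize (1), and let $\hat\theta$ be its clipped version. There are numbers $u_{ij}=-u_{ji}\in[-\lambda,\lambda]$ on the edges of $G_k$, with $u_{ij}=\lambda$ whenever $\hat\theta_i>\hat\theta_j$, such that $g_i=\sum_ju_{ij}$ satisfies*
$$\tau-1\{y_i\le\check\theta_i\}\ \le\ g_i\ \le\ \tau-1\{y_i<\check\theta_i\}.\tag{6}$$
*Moreover, $\hat\theta$ minimizes (1) over $[0,R]^n$.*

*Proof.* The first claim is the subgradient condition, since $\hat\theta_i>\hat\theta_j$ implies $\check\theta_i>\check\theta_j$. By (6), $\check\theta_i$ minimizes the convex function $s\mapsto\rho_\tau(y_i-s)+g_is$, so $\hat\theta_i$ minimizes it over $[0,R]$. Finally, $\langle g,\theta\rangle\le\lambda\mathrm{TV}_k(\theta)$ for all $\theta$, with equality at $\hat\theta$. ∎

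**Lemma 8.** *Suppose that Assumptions 3 and 4 hold and $\nu_n\ll K\ll n$. There is a sequence $\varepsilon_n\to0$ with the following property. Let $w_1,\dots,w_n$ be independent centered Bernoulli variables with arbitrary parameters. With probability at least $1-2n^{-2}$, every $z\in\mathbb R^n$ satisfies*
$$\langle w,z\rangle\le\frac{1+\varepsilon_n}{K}\mathrm{TV}_K(z)+\Big|\sum_iw_i\Big|\min\Big\{\|z\|_\infty,\frac{C\|z\|_2}{\sqrt n}\Big\}.\tag{7}$$
*Consequently,*
$$\mathbb E\max_A\Big\{\langle w,1_A\rangle-\frac{1+\varepsilon_n}{K}\mathrm{TV}_K(1_A)\Big\}\le\sqrt n.\tag{8}$$

*Proof.* Use $m$-cells with $\nu_n\ll m\ll K$. With bars denoting cell means,
$$\langle w,z\rangle=\sum_Q\sum_{i\in Q}(w_i-\bar w_Q)z_i+\sum_Qn_Q\bar w_Q\bar z_Q.\tag{9}$$

*First sum.* If $w_i$ has parameter $p$ and $\alpha\in[0,1]$, then
$$\mathbb E(w_i-1+2\alpha)_+=\max\{0,\ p(2\alpha-p),\ 2\alpha-1\}\le\alpha^2.$$
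Let $\beta=C\sqrt{\log n/m}$. By Hoeffding's inequality, with probability at least $1-n^{-2}$, all cells and all $\alpha\in\{0,1/n_Q,\dots,1\}$ satisfy
$$|\bar w_Q|\le\beta,\qquad\frac1{n_Q}\sum_{i\in Q}(w_i-1+2\alpha)_+\le\alpha^2+\beta.$$
For $A\subset Q$ with $|A|=\alpha n_Q$, it follows that
$$\frac1{n_Q}\sum_{i\in A}(w_i-\bar w_Q)\le\min\big\{\alpha(1-\alpha)+2\beta,\ (1+\beta)\min(\alpha,1-\alpha)\big\}.$$
The first bound uses $w_i\le1-2\alpha+(w_i-1+2\alpha)_+$. The second uses $|w_i-\bar w_Q|\le1+\beta$ on $A$ or on its complement. Considering whether $\min(\alpha,1-\alpha)$ exceeds $\sqrt\beta$ shows that the minimum is at most $(1+C\sqrt\beta)\alpha(1-\alpha)$. Integrating over level sets and using Lemma 6(d) bounds the first sum in (9) by $\{1+o(1)\}\mathrm{TV}_K(z)/K$.

*Second sum.* Let $D$ be the incidence matrix of the grid of cells. The columns of $D^\dagger$ have Euclidean norm at most $C\sqrt{\log n}$ if $d=2$, and at most $C$ if $d\ge3$ (Hütter and Rigollet, 2016, Section 3). The variables $Z_Q=n_Q\bar w_Q$ are independent and sub-Gaussian with variance proxy $Cm$. Hence $\|(D^\dagger)^\top Z\|_\infty\le C\sqrt{m\nu_n}$ with probability at least $1-n^{-2}$.

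Let $\bar z$ be the unweighted average of the $\bar z_Q$. By Lemma 6(c),
$$\sum_QZ_Q(\bar z_Q-\bar z)\le C\sqrt{\nu_n/m}\ \mathrm{TV}_K(z)/K.$$
Also $|\bar z|\le\min\{\|z\|_\infty,C\|z\|_2/\sqrt n\}$, which proves (7). For (8), use $\mathbb E|\sum_iw_i|\le\sqrt n/2$, and bound the maximum by $n$ on the exceptional event. ∎

## Appendix C. Theorem 1

### C.1 Auxiliary Lemma for the Proof of Theorem 1

We treat $(\mathcal P,\Delta_n^2)$ and $(\mathcal Q,\mathcal E_n)$ together. Call a law on $\mathbb R$ *admissible* if the class allows it for a single response. Let $\Lambda_P(s)$ be the loss from reporting $s$ for a response with law $P$.

**Lemma 9.** *Suppose that Assumptions 3–5 hold. Let $P_0$, $P_1$ and $\bar P=(1-\alpha)P_0+\alpha P_1$ be admissible, where $0<\alpha<1$, with quantiles $0$, $1$ and $q\in[0,1]$. Suppose that $\Lambda_{\bar P}(s)>0$ for $s\ne q$. Then the minimax risk is at least $\{A-o(1)\}W/(nK)$, where*
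$$A=\frac{(1-\alpha)\Lambda_{P_0}(q)+\alpha\Lambda_{P_1}(q)}{\alpha(1-\alpha)}.$$

*Proof.* Clipping reduces the loss, so consider an estimator with values in $[0,R]^n$. Let $e_i=\mathbb E\Lambda_{\bar P}(\hat\theta_i)$ under $\bar P^{\otimes n}$. This law belongs to the class, since its signal is constant. If $\sum_ie_i\ge AW/K$, we are done. Otherwise $\sum_ie_i=o(n)$.

*Choice of a region.* Fix $\eta\in(0,1)$, and use $m$-cells with $K\ll m\ll W/K$. Rank the cells by their average of $e_i+\deg(i)/K-1$. Form $S$ from the lowest-ranked cells, with
$$|S|=\{1-\eta+o(1)\}\frac{W}{\alpha(1-\alpha)K}.$$
By Lemma 6(a), $\sum_Se_i=o(|S|)$ and $\sum_S\deg(i)=\{1+o(1)\}K|S|$. By Lemma 6(b), only $o(K|S|)$ edges leave $S$.

*The prior.* For $i\in S$, draw independent $\theta_i^*\sim\mathrm{Bernoulli}(\alpha)$ and then $y_i\sim P_{\theta_i^*}$. Outside $S$, take $y_i\sim\bar P$ and $\theta_i^*=q$. The marginal law of $y$ is exactly $\bar P^{\otimes n}$.

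Each edge inside $S$ contributes $2\alpha(1-\alpha)$ to the expected variation, so $\mathbb E\,\mathrm{TV}_K(\theta^*)\le\{1-\eta+o(1)\}W$. The Efron–Stein inequality bounds the variance by $CK^2|S|=o(W^2)$. Thus the prior gives the class probability $1-o(1)$.

*The Bayes risk.* By continuity and compactness, there is $C_\eta$ with
$$\Lambda_{P_j}(s)\ge\Lambda_{P_j}(q)-\eta-C_\eta\Lambda_{\bar P}(s)\qquad(j=0,1,\quad 0\le s\le R).$$
Because the marginal law of $y$ is unchanged, the expected loss summed over $S$ is at least
$$|S|\{A\alpha(1-\alpha)-\eta\}-C_\eta\sum_{i\in S}e_i.$$
The loss on $S$ is always $O(|S|)$, so signals outside the class contribute $o(|S|)$. Substitute the value of $|S|$ and let $\eta\to0$. ∎

### C.2 Proof of Theorem 1

It suffices to construct the laws for $\tau\ge1/2$, since the map $y\mapsto1-y$ gives the other case. Fix $q\in(0,1)$, and write $U_I$ for the uniform law on an interval $I$. Define
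$$P_0=b\,1_{[-L,\,L+1]}(y)\,dy+(\tau-bL)\,U_{[-1,0]}+\{1-\tau-b(L+1)\}\,U_{[1,2]},$$
$$P_1=b\,1_{[q-L,\,L+1]}(y)\,dy+\{\tau-b(L+1-q)\}\,U_{[q,1]}+(1-\tau-bL)\,U_{[1,2]}.$$
All weights are nonnegative by Assumption 2. Both laws are admissible, with quantiles $0$ and $1$. They give $(-\infty,q]$ the masses $\tau+bq$ and $bL$, respectively.

With
$$\alpha=\frac{bq}{\tau-bL+bq},$$
the mixture $\bar P$ gives $(-\infty,q]$ mass $\tau$. Its density is at least $b$ on $[q-L,q+L]$, so it is admissible with quantile $q$. Lemma 9 applies with
$$A\ge q^2/\alpha=q(\tau/b-L+q).$$
Let $q\uparrow1$. ∎

## Appendix D. Theorem 2

### D.1 Notation

By (3), we can choose $m$ with $k\ll m\ll K$ and $\lambda k(k/m)^{1/d}\to0$. In each $m$-cell, compute $\alpha_Q$ and $\Gamma_Q$ from $\theta^*$, and let $c_Q$ be a median of $\theta^*$. Our test function is
$$\phi_Q(z)=\int_{c_Q}^{c_Q+z}\max\{\alpha_Q(t),1-\alpha_Q(t)\}\,dt.$$
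Its slope lies in $[1/2,1]$, and
$$|\phi_Q(z)-z|\le\int\min(\alpha_Q,1-\alpha_Q)=\frac1{n_Q}\sum_{i\in Q}|\theta_i^*-c_Q|\le2\Gamma_Q.\tag{10}$$
Put $a=\bar\tau/b-L$ if (2) holds, and $a=\bar\tau/b$ otherwise. In the first case $a\ge R+2$, and in the second $a\ge2$ by Assumption 2. In both cases we must prove the bound with constant $a+1$.

### D.2 Auxiliary Lemma for the Proof of Theorem 2

**Lemma 10.** *There are numbers $H_i$ with $\sum_{i\in Q}H_i=(a+1)n_Q\Gamma_Q$ such that, for all $i\in Q$ and $s\in[0,R]$,*
$$\ell(s-\theta_i^*)+\frac{\tau-F_i(s)}{b}\,\phi_Q(s-c_Q)\le H_i.\tag{11}$$

*Proof.* In this proof write $\theta=\theta_i^*$, $c=c_Q$ and $\alpha=\alpha_Q(t)$. Define
$$H_i=\int_c^\infty\big[\alpha1\{\theta\le t\}+a(1-\alpha)1\{\theta>t\}\big]dt+\int_{-\infty}^c\big[(1-\alpha)1\{\theta>t\}+a\alpha1\{\theta\le t\}\big]dt.$$
Each integrand has cell average $(a+1)\alpha(1-\alpha)$, which gives the stated sum.

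Let $\gamma=\{\tau-F_i(s)\}/b$ and $v=\min(|s-\theta|,1)$. The left side of (11) is the integral over $t$ of
$$v\,1\{t\text{ lies between }s\text{ and }\theta\}+\gamma(1-\alpha)1\{c<t<s\}-\gamma\alpha1\{s<t<c\}.\tag{12}$$
We show that its integral over $t>c$ is at most the first integral in $H_i$. The range $t<c$ follows by reflection, which exchanges $\tau$ with $1-\tau$ and $\alpha$ with $1-\alpha$. For $t>c$, the function $1-\alpha$ is nondecreasing and at least $1/2$.

*Case $s\ge\theta$.* Since $L\ge1$, we have $\gamma\le-v$. Thus (12) is at most $v-v(1-\alpha)\le\alpha$ on $(\theta,s)$, and is nonpositive elsewhere.

*Case $s<\theta$.* On $(s,\theta)$, expression (12) is at most $1\le a(1-\alpha)$. It vanishes for $t>\theta$, and equals $\gamma(1-\alpha)$ on $(c,s)$. This settles the claim if $s\le c$. It also settles it if $a=\bar\tau/b$, because then $\gamma\le a$.

In the remaining situation, (2) holds and $c<s<\theta$. Assumption 2 gives $F_i(s)\ge b\{L-(\theta-s)\}$, so $\gamma\le a+\theta-s$. On $(c,s)$, the integral of (12) therefore exceeds its allowance in $H_i$ by at most
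$$(\theta-s)\,R\,\{1-\alpha_Q(s)\}.$$
On $(s,\theta)$, it falls short of its allowance by at least
$$(\theta-s)\big[a\{1-\alpha_Q(s)\}-1\big].$$
The shortfall covers the excess, because $(a-R)\{1-\alpha_Q(s)\}\ge1$. ∎

### D.3 Proof of Theorem 2

Fix $\eta\in(0,1/2)$, and let $\mathbb E_\sigma$ denote the average over $\sigma$ uniform on $[1-\eta,1]$. Write $\hat\theta=\hat\theta^{k,\lambda}$. For $i\in Q$, put $z_i=\hat\theta_i-c_Q$ and
$$\tilde\phi_Q(z)=\mathbb E_\sigma\phi_Q(\sigma z),\qquad\Psi_i(z)=\mathbb E_\sigma\big[\phi_Q(\sigma z)\,(\tau-1\{y_i\le c_Q+\sigma z\})\big].$$
In sums over $i$, the symbol $Q$ denotes the cell containing $i$.

*Step 1: the optimality conditions.* Let $\Xi$ be the sum of $|c_Q-c_{Q'}|+2\Gamma_Q+2\Gamma_{Q'}$ over all edges of $G_k$ that join distinct cells $Q,Q'$. Apply Lemma 6(b) to $G_k$, and parts (c) and (d) to $G_K$. This gives
$$\lambda\Xi\le C\lambda k(k/m)^{1/d}\,W/K=o(W/K).$$

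The slope of $\tilde\phi_Q$ is at least $1/4$. By (10), for every $s$,
$$|\tilde\phi_Q(s-c_Q)-\tilde\phi_{Q'}(s-c_{Q'})|\le|c_Q-c_{Q'}|+2\Gamma_Q+2\Gamma_{Q'}.$$
Summation by parts in Lemma 7 now yields
$$\sum_ig_i\tilde\phi_Q(z_i)\ \ge\ \frac\lambda4\mathrm{TV}_k(\hat\theta)-\lambda\Xi\ \ge\ \frac\lambda4\mathrm{TV}_k(z)-o(W/K).$$

If $z_i>0$, then $\check\theta_i\ge\hat\theta_i>c_Q+\sigma z_i$ for $\sigma<1$. So (6) gives $g_i\le\tau-1\{y_i\le c_Q+\sigma z_i\}$. If $z_i<0$, the reverse inequality holds and $\phi_Q(\sigma z_i)<0$. In all cases $g_i\tilde\phi_Q(z_i)\le\Psi_i(z_i)$, and hence
$$\sum_i\Psi_i(z_i)\ \ge\ \frac\lambda4\mathrm{TV}_k(z)-o(W/K).\tag{13}$$

*Step 2: the random term.* For deterministic $x$, let $\bar\Psi_i(x)=\mathbb E\Psi_i(x)$. Define
$$J(x)=\frac\lambda4\mathrm{TV}_k(x)+\eta\|x\|_2^2,\qquad M=\sup_{x\in[-R,R]^n}\Big\{\sum_i(\Psi_i-\bar\Psi_i)(x_i)-J(x)\Big\},$$
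where in this step $x$ is a dummy variable. We can write $\Psi_i(x)=(\eta x)^{-1}\int_{(1-\eta)x}^x\psi(s)\,ds$ with $|\psi(s)|\le|s|$. Differentiating shows that $\Psi_i$ is $(3/\eta)$-Lipschitz.

Let $\xi_1,\dots,\xi_n$ be independent Rademacher variables. We use the contraction inequality with an offset (Meir and Zhang, 2003): for $A$-Lipschitz functions $f_i$ and any function $J$,
$$\mathbb E\sup_x\Big\{\sum_i\xi_if_i(x_i)-J(x)\Big\}\le\mathbb E\sup_x\{A\langle\xi,x\rangle-J(x)\}.$$
Symmetrization followed by this inequality gives
$$\mathbb EM\le\mathbb E\sup_{x\in[-R,R]^n}\Big\{\frac6\eta\langle\xi,x\rangle-J(x)\Big\}.$$

Apply (7) on $G_k$ to $w=\xi/2$. Since $\lambda k\to\infty$, the penalty absorbs the variation term for large $n$. Maximizing what remains over $\|x\|_2$ gives at most $C(\sum_i\xi_i)^2/(n\eta^3)$. The exceptional event contributes at most $C/(n\eta)$. Therefore
$$\mathbb EM\le C\eta^{-3}.\tag{14}$$

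*Step 3: the loss.* Average (11) over $s=c_Q+\sigma z_i\in[0,R]$ and sum over $i$. By Lemma 6(d), (13) and the definition of $M$,
$$\sum_i\mathbb E_\sigma\ell(c_Q+\sigma z_i-\theta_i^*)\le\sum_iH_i-\frac1b\sum_i\bar\Psi_i(z_i)\le\{a+1+o(1)\}\frac WK+\frac{M+\eta\|z\|_2^2}{b}.$$

Let $T=\sum_i\ell(\hat\theta_i-\theta_i^*)$. Since $|\ell'(t)|\le2|t|$ almost everywhere, replacing $\sigma$ by 1 changes the $i$th term on the left by at most $2\eta|z_i|(|z_i|+|\theta_i^*-c_Q|)$. By (10) and Lemma 6(d), $\sum_i(\theta_i^*-c_Q)^2\le CW/K$. Also $t^2\le R\ell(t)$ for $|t|\le R$, so $\|z\|_2^2\le C(T+W/K)$. Combining these bounds with (14),
$$(1-C\eta)\,\mathbb ET\le\{a+1+C\eta+o(1)\}\frac WK+C\eta^{-3},$$
uniformly over $\mathcal P$. Since $W/K\to\infty$, the theorem follows by letting $n\to\infty$ and then $\eta\to0$. ∎

## Appendix E. Theorem 3 and Proposition 4

In this appendix $\hat\theta=\hat\theta^{K,\lambda}$ and $w_i(t)=F_i(t)-1\{y_i\le t\}$, which is a centered Bernoulli variable. We use the identity
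$$\rho_\tau(y_i-s)-\rho_\tau(y_i)=\int_0^s\{F_i(t)-\tau-w_i(t)\}\,dt.\tag{15}$$

### E.1 Proof of Theorem 3

For the lower bound, apply Lemma 9 with point masses $P_0=\delta_0$ and $P_1=\delta_1$, and with $\alpha<1-\tau$. The mixture has the unique quantile $q=0$, and $\Lambda_{P_1}(0)=\tau$. Thus $A=\tau/(1-\alpha)$, which tends to 1 as $\alpha\uparrow1-\tau$.

For the upper bound, compare the objective at $\hat\theta$ and at $\theta^*$, as Lemma 7 permits. By (15),
$$n\mathcal E_n(\hat\theta)\le\lambda W+\int_0^R\Big[\langle w(t),1\{\hat\theta>t\}\rangle-\lambda\mathrm{TV}_K(1\{\hat\theta>t\})\Big]dt-\int_0^R\langle w(t),1\{\theta^*>t\}\rangle\,dt.$$
The first integral has expectation at most $R\sqrt n$ by (8). The second has mean zero. ∎

### E.2 Proof of Proposition 4

In both parts, take i.i.d. errors with the law $P_0$ of Section C.2.

(a) Let $\theta^*=0$. For a small fixed $s>0$, put $A=\{i:y_i>s\}$ and $p=\mathbb P(y_i>s)$. By Lemma 6(a), moving from $0$ to $s1_A$ changes the objective (1), in expectation, by
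$$-snp\big[\tau-\{1+o(1)\}\lambda K(1-p)\big].$$
As $s\downarrow0$, we have $1-p\to\tau$. So for small $s$ this change is at most $-c'n$, for some $c'>0$.

The objective at $\hat\theta$ is at most its value at $s1_A$, and at least its value at $0$ minus $\|\hat\theta\|_1$. Hence $\mathbb E\|\hat\theta\|_1\ge c'n$. Conclude using $\ell(t)\ge t^2/R$ on $[-R,R]$ and the Cauchy–Schwarz inequality.

(b) Use $m$-cells with $m=c_0K$. Group them into cubic blocks with $N=\lfloor c_1\lambda K\rfloor$ cells per side, where $c_1$ is a small constant chosen below. Each block has of order $N^dK$ vertices, and at most $CN^{d-1}K^2$ leaving edges by Lemma 6(a).

Choose disjoint pairs of blocks adjacent along the first axis, and let $S$ be the union of their first members. The growth conditions allow us to take $|S|\asymp NW/K$ with $\mathrm{TV}_K(1_S)\le W$. They also give $|S|\gg\sqrt n$. Set $\theta^*=1_S$.

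Compare the objective at $\hat\theta$ and at $0$. Using (15), (8) and $\tau-F_i(t)\le1\{\theta_i^*>t\}$, we obtain
$$(\lambda-2/K)\,\mathbb E\,\mathrm{TV}_K(\hat\theta)\le|S|+R\sqrt n.$$
Thus $\mathbb E\,\mathrm{TV}_K(\hat\theta)\le C|S|/\lambda$.

Let $\bar\theta_Q$ be the mean of $\hat\theta$ on $Q$. For $Q\subset S$, let $Q^+$ be the corresponding cell of the paired block. The straight paths from $Q$ to $Q^+$ use each grid edge at most $N$ times, so Lemma 6(c) gives
$$\mathbb E\sum_{Q\subset S}|\bar\theta_Q-\bar\theta_{Q^+}|\le\frac{CN|S|}{\lambda Km}\le Cc_1\frac{|S|}m.$$
Choose $c_1$ so that the right side is at most half the number of cells in $S$. The true means of $Q$ and $Q^+$ differ by 1. Hence the expected $\ell_1$ error on the $O(|S|)$ vertices of the paired blocks is at least $c|S|$. As in part (a), the expected total loss is then at least $c|S|\ge c'\lambda W$. ∎
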